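# THE COST OF FINDING THE OPTIMAL CORRECTION OF AN IMPROPER MONOTONE OR CONVEX PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract:** An unsolvable monotone equation is to be made solvable by a choice of $m$ parameters. We determine how many evaluations are needed to find these parameters when the number of unknowns is unrestricted. The family is assumed to have an $L$-Lipschitz monotone extension in the sense of Popov, and to have a zero of norm at most $R$. Put $\kappa=LR/\varepsilon$. Finding parameters for which the infimal residual is at most $\varepsilon$ takes $\kappa^{(2m+4)/(m+4)}$ evaluations, up to absolute constants. For potential families the exponent is $4/5$ if $m=1$ and $1$ if $m\ge2$, up to logarithmic factors. Under a Slater condition with a small fixed margin, and with the optimum attained on the boundary within radius $R$, an exactly admissible, nearly optimal correction for a convex criterion has the same exponents with $m-1$ in place of $m$, for $m\ge2$. The lower bounds allow any local oracle. They hold for all deterministic methods, and for randomized methods whose queries are bounded independently of the dimension.

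**Keywords:** Monotone operators, improper optimization problems, optimal correction, bilevel variational inequalities, oracle complexity.

## 1. INTRODUCTION

Let $X=\mathbb R^m$, let $Y$ be a Euclidean space, and let $A(x,\cdot):Y\to Y$, $x\in X$, be a family of monotone mappings. Think of $A(0,y)=0$ as a model without solutions, and of $x$ as a change of its data. Put

$$\Omega=\{x\in X:\ A(x,y)=0\ \text{ for some } y\in Y\},\qquad Q=\operatorname{cl}\Omega. \tag{1}$$

Given a monotone criterion $F:X\to X$, an optimal correction is a point $\tilde x\in Q$ with

$$\langle F(\tilde x),x-\tilde x\rangle\ge0\quad\forall x\in Q. \tag{2}$$

The unknown here is $x$ alone. A solution $y$ of the corrected equation is not requested.

Popov [14] posed (1)-(2) as a common form of the correction problems of Eremin's school [3]. Under a condition of extended monotonicity he proved that solutions of a system with a small parameter approach solutions of (2). He did not estimate the work involved. The best understood case is the correction of every coordinate of the right-hand side in the Euclidean norm. There $\tilde x$ is the minimal displacement vector of Pazy [13]. Rates for computing it are given in [1], [7], [12], and Park and Ryu [12] proved that the optimal order for nonexpansive mappings is $1/\varepsilon$. This is also the cost of an ordinary Lipschitz monotone equation [8], [17]. For the gradient of a smooth convex function that cost is $1/\sqrt\varepsilon$, up to at most a logarithm [11].

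Often only a few resources may be changed. Then $Q$ is a convex set of small dimension, and one might expect bisection or cutting planes to reduce (1)-(2) to logarithmically many ordinary equations. We show that this fails when a solution of moderate size is guaranteed only at an unknown point of $\Omega$. The cost is governed by the exponents

$$\alpha_m=\frac{2m+4}{m+4},\qquad \beta_m=\min\Big\{1,\frac{2m+2}{m+4}\Big\}.$$

| $m$ | 0 | 1 | 2 | 3 | $\to\infty$ |
|---|---|---|---|---|---|
| monotone families, $\alpha_m$ | 1 | 6/5 | 4/3 | 10/7 | 2 |
| potential families, $\beta_m$ | 1/2 | 4/5 | 1 | 1 | 1 |

Under Assumptions 1 and 2 below, these are the exact exponents of $1/\varepsilon$ for finding an $\varepsilon$-admissible correction, $m\ge1$. For fixed $m$, an approximate form of (2) adds only logarithmic factors. A Slater condition, in the setting of Assumption 3, saves exactly one parameter. Thus a regular problem with two parameters and a linear criterion can already require $\varepsilon^{-6/5}$ evaluations.

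The method runs one sequence of proximal-type steps through a list of guesses. It discards refuted guesses but keeps the progress made with them. The lower bounds use piecewise affine mappings generated by variational inequalities on a simplex. They build on the maximum functions of Nemirovski and Yudin [10], their smoothing [6], and random rotations [16].

Section 2 fixes the setting. Section 3 describes the method, and Section 4 adds the upper level. The lower bounds are proved in Section 5. Section 6 treats problems with a Slater point.

## 2. DEFINITIONS AND AUXILIARY FACTS

We write $z=(x,y)$. The closed unit ball of $X$ is denoted by $V$, and the projection onto a closed convex set $U$ by $\Pi_U$.

**Assumption 1.** There is a mapping $B:X\times Y\to X$ such that $C=(B,A)$ is monotone and $L$-Lipschitz on $X\times Y$.

This is Popov's extended monotonicity with a Lipschitz bound. For example, the correction of a right-hand side, $A(x,y)=T(y)-Ex$ with $T$ monotone and $E$ linear, admits $B(x,y)=E^{\top}y$.

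The family is called *potential* if $A=\nabla_yf$ and $B=-\nabla_xf$ for a function $f$ concave in $x$ and convex in $y$. The main examples are smooth dual functions of convex programs with correctable resources, taken with the opposite sign.

**Assumption 2.** The set $\Omega_R=\{x:\ A(x,y)=0\text{ for some }y\text{ with }\|(x,y)\|\le R\}$ is nonempty.

Define the *defect* of a parameter by

$$d(x)=\inf_{y}\|A(x,y)\|,$$

and call $x$ *$\varepsilon$-admissible* if $d(x)\le\varepsilon$. We put $\kappa=LR/\varepsilon$ and suppose $\kappa\ge2$.

A method knows $X,Y,L,R,\varepsilon$ and learns $C$ through queries. Only queries are counted. Our methods use the values $C(z)$, and their cost does not depend on $\dim Y$. In the lower bounds a query may be *local*: it returns the germ of $C$ at $z$, and also that of $f$ in the potential case. In particular, it returns all derivatives that exist. Constants in $O(\cdot)$ are absolute unless indicated by a subscript.

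Three known facts will be used.

1. A continuous monotone mapping of a Euclidean space into itself is maximal monotone. It becomes surjective after adding $\delta I$, $\delta>0$. Every interior point of the closure of its range belongs to its range (Minty; see [15, Chapter 12]).

2. Let $Z$ be closed and convex, let $H$ be $\ell$-Lipschitz, and let $0<\tau\le1/\ell$. For $z\in Z$, the extragradient step $\bar z=\Pi_Z(z-\tau H(z))$, $z^+=\Pi_Z(z-\tau H(\bar z))$ satisfies [8]
$$\|z^+-z^*\|^2\le\|z-z^*\|^2-2\tau\langle H(\bar z),\bar z-z^*\rangle\quad\forall z^*\in Z.$$

3. A hyperplane through the centroid of a convex body leaves at most $2/3$ of its volume on either side [5].

The first lemma allows us to certify a correction without solving the corrected equation. It is a form of Minty's convexity argument.

**Lemma 1.** Let Assumption 1 hold, and let $(\bar x,\bar v)=\sum t_i(x_i,A(z_i))$ be a convex combination. Then $\bar v\in\operatorname{cl}A(\bar x,Y)$. In particular, $d(\bar x)\le\|\bar v\|$. The function $d$ is convex and $L$-Lipschitz.

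**Proof:** Put $\bar y=\sum t_iy_i$. Average the monotonicity inequalities between $(\bar x,y)$ and the points $z_i$. The terms containing $B(\bar x,y)$ cancel, and we get

$$\langle A(\bar x,y)-\bar v,\ y-\bar y\rangle\ge-b\quad\forall y,$$

with $b$ independent of $y$. By Fact 1, for each $\delta>0$ there is a $y$ with $A(\bar x,y)+\delta(y-\bar y)=\bar v$. For this $y$ we have $\|A(\bar x,y)-\bar v\|^2\le\delta b$. Letting $\delta\to0$ proves the inclusion, and convexity of $d$ follows. The Lipschitz bound is inherited from $A$. ♦

## 3. THE METHOD AND ITS COMPLEXITY

In Sections 3 and 4, Assumption 1 is in force. Replacing $C(z)$ by $C(Rz)/(LR)$, we work in the proofs with $L=R=1$ and $\varepsilon=1/\kappa$. After one query we may also subtract a constant from $B$, so that $B(0)=0$.

A *witness* is a point $z^*=(x^*,y^*)$ with $\|z^*\|\le1$ and $A(z^*)=0$. Its *label* is

$$p^*=x^*+\tfrac12B(z^*),\qquad \|p^*\|\le\tfrac32.$$

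The label has only $m$ coordinates, so it can be guessed. The next lemma describes one *trial* of a guess $p$.

**Lemma 2.** Let $U\subset V$ be nonempty, closed and convex. Let $p\in X$, $w\in Y$, $r>0$ and $\lambda\ge\max\{1,r^{-2}\}$. With $O(\lambda)$ queries one can compute a convex combination $(\bar x,\bar v)$ of pairs $(x,A(x,y))$, $x\in U$, such that

$$\|w-\lambda\bar v-y^*\|^2\le\|w-y^*\|^2+5\lambda r^2 \tag{3}$$

for every witness with $x^*\in U$ and $\|p-p^*\|\le r$. For a potential family, $O(\sqrt\lambda\log2\lambda)$ queries suffice.

**Proof:** The mapping $H(z)=(B(z)+2(x-p),A(z))$ is 3-Lipschitz. For a witness as in the statement, monotonicity of $C$ gives

$$\langle H(z),z-z^*\rangle\ge2\|x-x^*\|^2+2\langle p^*-p,x-x^*\rangle\ge-r^2/2.$$

Make $n=\lceil3\lambda\rceil$ extragradient steps on $U\times Y$ with $\tau=\lambda/n$, starting from $(x_0,w)$ with any $x_0\in U$. Let $(\bar x,\bar v)$ be the mean of $(x,A(z))$ over the $n$ intermediate points. The final $Y$-component is $w-\lambda\bar v$. By Fact 2, its squared distance to $y^*$ is at most $\|w-y^*\|^2+4+\lambda r^2$. This implies (3).

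For a potential family we use Nesterov's acceleration [11] with an inexact oracle, as in [2]. Put

$$\varphi(x,y)=f(x,y)-\|x-p\|^2,\qquad h(y)=\max_{x\in U}\varphi(x,y).$$

Since $y^*$ minimizes $\varphi(x^*,\cdot)$, we have $h\ge\varphi(z^*)$ everywhere. The function $\varphi(\cdot,y^*)$ is strongly concave with modulus 2, and its gradient at $x^*$ is $2(p-p^*)$. Therefore

$$h(y^*)\le\varphi(z^*)+r^2\le\inf h+r^2. \tag{4}$$

Let $n=\lceil2\sqrt\lambda\rceil$ and $\delta=r/\sqrt n$. For fixed $y$, the mapping $x\mapsto\Pi_U(p-B(x,y)/2)$ is a contraction with factor $1/2$. In $O(\log2\lambda)$ iterations it produces a point $x$ within $\delta$ of the preceding iterate. The projection inequality then yields

$$\langle\nabla_x\varphi(x,y),x'-x\rangle\le\delta\|x'-x\|\quad\forall x'\in U.$$

Set $\ell(y')=\varphi(x,y)+\langle A(x,y),y'-y\rangle$. As $\nabla f$ is 1-Lipschitz, for $x'\in U$ we have

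$$\varphi(x',y')\le\ell(y')+\delta\|x'-x\|-\tfrac12\|x'-x\|^2+\tfrac12\|y'-y\|^2.$$

Together with convexity in $y$, this gives

$$\ell(y')\le h(y')\le\ell(y')+\tfrac12\|y'-y\|^2+\tfrac12\delta^2\quad\forall y'. \tag{5}$$

Take $a_j=2\lambda j/(n(n+1))$ and $\Lambda_j=a_1+\dots+a_j$, with $\Lambda_0=0$. Then $a_j^2\le\Lambda_j$ and $\Lambda_n=\lambda$. Starting from $s_0=w_0=w$, put

$$y_j=\frac{\Lambda_{j-1}s_{j-1}+a_jw_{j-1}}{\Lambda_j},\qquad w_j=w_{j-1}-a_jA(x_j,y_j),\qquad s_j=\frac{\Lambda_{j-1}s_{j-1}+a_jw_j}{\Lambda_j},$$

where $x_j$ and $\ell_j$ are constructed as above for $y=y_j$. By (5),

$$\begin{aligned}
\Lambda_jh(s_j)&\le\Lambda_{j-1}h(s_{j-1})+a_j\ell_j(w_j)+\tfrac12\|w_j-w_{j-1}\|^2+\tfrac12\lambda\delta^2\\
&=\Lambda_{j-1}h(s_{j-1})+a_j\ell_j(y^*)+\tfrac12\|w_{j-1}-y^*\|^2-\tfrac12\|w_j-y^*\|^2+\tfrac12\lambda\delta^2.
\end{aligned}$$

Sum over $j$, and use $\ell_j(y^*)\le h(y^*)$ and (4). The result is $\|w_n-y^*\|^2\le\|w-y^*\|^2+3\lambda r^2$. Hence (3) holds for the combination of the pairs $(x_j,A(x_j,y_j))$ with weights $a_j/\lambda$. ♦

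Inequality (3) contains the unknown vector $y^*$. Halving the step turns it into a test that can be checked.

**The search procedure.** The input is $U,r,\lambda$ as in Lemma 2, an accuracy $\varepsilon$, and a finite list $\mathcal N\subset X$. Set $w=0$ and $K=\lceil16r^2/(\lambda\varepsilon^2)\rceil$, and repeat the following steps.

1. If the list is empty, stop with a *refusal*. Otherwise make a trial with its first element $p$, and put $w^+=w-\lambda\bar v/2$.
2. If $\|w^+\|^2\le\|w\|^2+4\lambda r^2$, record $(\bar x,\bar v)$ and replace $w$ by $w^+$. Otherwise delete $p$, keeping $w$ and all earlier records.
3. If there are $K$ records, stop and return the mean of the recorded points $\bar x$.

**Lemma 3.** The procedure makes at most $K+|\mathcal N|$ trials. Any point it returns lies in $U$ and is $\varepsilon$-admissible. It does not refuse if some witness with $x^*\in U$ has its label within distance $r$ of $\mathcal N$.

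**Proof:** Each trial adds a record or deletes a guess, which gives the count.

After $K$ records we have $\|w\|^2\le4K\lambda r^2$. The mean of the recorded vectors $\bar v$ equals $-2w/(K\lambda)$, so its norm is at most $4r/\sqrt{K\lambda}\le\varepsilon$. Lemma 1 now gives the second assertion.

Finally, let $x^*\in U$ and $\|p-p^*\|\le r$. The parallelogram identity and (3) give

$$\|w^+-y^*\|^2\le\|w-y^*\|^2-\|w^+-w\|^2+\tfrac52\lambda r^2.$$

Since $\|y^*\|\le1\le\lambda r^2$, it follows that

$$\|w^+\|^2-\|w\|^2\le2\|w^+-w\|-\|w^+-w\|^2+\tfrac52\lambda r^2\le4\lambda r^2.$$

This holds for every $w$, so $p$ is never deleted. ♦

**Theorem 1.** Under Assumptions 1 and 2, an $\varepsilon$-admissible correction can be found deterministically with $O(\kappa^{\alpha_m})$ queries. For potential families, $O(\kappa^{\beta_m}\log\kappa)$ queries suffice.

More generally, let $U$ be a nonempty closed convex subset of $RV$. At the same cost one either finds an $\varepsilon$-admissible point of $U$ or establishes that $U\cap\Omega_R=\emptyset$.

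**Proof:** Put $\theta=\varepsilon^{2/(m+4)}$, $r=6\theta$ and $\lambda=\theta^{-2}$. Let $\mathcal N$ be an $r$-net of $\frac32V$. If $r\ge3/2$, one point is enough. Otherwise the volume estimate gives a net with at most $(1+3/r)^m\le\theta^{-m}$ points. Also $K=\lceil576\,\theta^{-m}\rceil$.

Thus there are $O(\theta^{-m})$ trials. By Lemma 2 they take $O(\theta^{-m-2})=O(\kappa^{\alpha_m})$ queries in general, and $O(\theta^{-m-1}\log\kappa)$ for a potential family. The latter is the required bound when $m\le2$.

For a potential family with $m>2$, take instead $\mathcal N=\{0\}$, $r=2$ and $\lambda=64/\varepsilon^2$. Then $K=1$ and the cost is $O(\kappa\log\kappa)$.

In all cases a refusal implies $U\cap\Omega_1=\emptyset$ by Lemma 3. For $U=V$ this is excluded by Assumption 2. ♦

## 4. HOW TO INCLUDE THE UPPER LEVEL

The set $\Omega_R$ need not be convex, and the search procedure supplies no separating hyperplanes. Both obstacles are removed by combining the passage from optimization to separation [4] with accuracy certificates [9].

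**Theorem 2.** Let Assumptions 1 and 2 hold, and let $F$ be a given monotone mapping with $\|F\|\le M$ on $RV$. At $O(m^2\log^2\kappa)$ times the cost in Theorem 1 one can find $\hat x\in RV$ such that

$$d(\hat x)\le\varepsilon,\qquad\langle F(x),x-\hat x\rangle\ge-MR/\kappa\quad\forall x\in\Omega_R.$$

If $F$ is a selection of the subdifferential of a convex function $\phi$, then also $\phi(\hat x)\le\phi(x)+MR/\kappa$ for all $x\in\Omega_R$.

**Proof:** Put $\sigma=\varepsilon/7$. Every search below is made with accuracy $\sigma$.

We first show that, for $c\in V$, $O(m\log\kappa)$ searches either establish $d(c)\le\varepsilon$ or produce $g\in V$ with

$$\langle g,x-c\rangle\le-\sigma\quad\forall x\in\Omega_1. \tag{6}$$

Start with the body $G=V$. At step $j$, let $g_j$ be its centroid and search

$$U_j=\{x\in V:\langle g_j,x-c\rangle\ge-\sigma\},$$

which contains $c$. A refusal gives (6). Otherwise we obtain $x_j\in U_j$ with $d(x_j)\le\sigma$. If $x_j=c$, we are done. If not, retain the part of $G$ where $\langle g-g_j,x_j-c\rangle\le0$.

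By Fact 3, after $O(m\log\kappa)$ steps $G$ contains no ball of radius $\sigma$. Then $c$ lies within $6\sigma$ of $\operatorname{conv}\{x_j\}$. Indeed, otherwise some unit vector $g_0$ satisfies $\langle g_0,x_j-c\rangle\le-6\sigma$ for all $j$, and the ball $g_0/2+\sigma V$ survives all cuts. By Lemma 1, $d(c)\le7\sigma=\varepsilon$.

Now run a second centroid method, again starting from $V$, and apply this test to each centroid $c_i$. If it gives a vector $g^i$ satisfying (6), retain the half-space $\langle g^i,x-c_i\rangle\le0$. Here $g^i\ne0$ because $\Omega_1\ne\emptyset$. Otherwise call the step *productive* and retain $\langle F(c_i),x-c_i\rangle\le0$. If $F(c_i)=0$ at a productive step, return $c_i$. After $O(m\log\kappa)$ steps the remaining body contains no ball of radius $\sigma/2$.

Let $W$ be the set of $x\in V$ with $\langle g^i,x-c_i\rangle\le-\sigma$ at all nonproductive steps. It is a known convex compact set containing $\Omega_1$. For $x\in W$, the ball $x+\frac\sigma2(V-x)$ lies in $V$ and survives every nonproductive cut. So one of its points is removed at a productive step $i$, and

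$$\langle F(c_i),x-c_i\rangle\ge-M\sigma.$$

By the minimax theorem there are convex weights $t_i$ on the productive steps such that

$$\sum t_i\langle F(c_i),x-c_i\rangle\ge-M\sigma\quad\forall x\in W.$$

Finding them requires no queries. Put $\hat x=\sum t_ic_i$. The three assertions follow from convexity of $d$, monotonicity of $F$, and the subgradient inequality, respectively. ♦

## 5. WHY THE EXPONENTS CANNOT BE IMPROVED

**Theorem 3.** There are absolute constants $c_0,\kappa_0>0$ with the following property for all $m\ge1$ and $\kappa\ge\kappa_0$. Suppose that a deterministic method finds an $\varepsilon$-admissible correction with at most $N$ local queries for every family satisfying Assumptions 1 and 2, in every dimension of $Y$. Then

$$N\ge c_0\kappa^{\alpha_m}.$$

If it is only required to do so for potential families, then

$$N\ge c_0\kappa^{4/5}\quad(m=1),\qquad N\ge c_0\kappa/\log\kappa\quad(m\ge2).$$

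The same bounds hold for a randomized method with success probability at least $2/3$, provided the norms of its queries have a bound $\Gamma$ independent of $\dim Y$.

The number $\Gamma$ may depend on $m,L,R,\varepsilon$ in any way. In the hard families only the right-hand side is corrected, and $\Omega$ is a single point. The bounds therefore apply whatever the criterion $F$ is. By scaling, it is enough to consider $L=2$, $R=5$.

**Mappings generated by pieces.** Let $Y=\mathbb R^m\times\mathbb R^n$ and $y=(\xi,\zeta)$. Take finitely many *pieces* $t_i=(u_i,g_i)\in Y$, *offsets* $b_i\ge0$, and a skew-symmetric matrix $S$. For a probability vector $\mu$ put

$$t=\sum\mu_it_i,\qquad(\xi',\zeta')=y-t,$$

and define the *scores*

$$s_i=-\tfrac12\|\xi'-u_i\|^2+\langle g_i,\zeta'\rangle-b_i-(S\mu)_i. \tag{7}$$

Call $\mu$ an *equilibrium* at $y$ if it is supported on the pieces of maximal score. This is a variational inequality with a continuous mapping on a simplex, so an equilibrium exists.

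Let $\mu,\tilde\mu$ be equilibria at $y,\tilde y$. Since $S$ is skew-symmetric and terms common to all scores cancel,

$$0\le\langle s-\tilde s,\mu-\tilde\mu\rangle=\langle y-\tilde y,t-\tilde t\rangle-\|t-\tilde t\|^2.$$

Hence $T(y)=t$ is well defined, monotone and 1-Lipschitz. The family

$$A(x,y)=T(y)-(x,0),\qquad B(x,y)=\xi \tag{8}$$

satisfies Assumption 1 with $L=2$.

If $S=0$, the equilibria are the maximizers in

$$h(y)=\max_\mu\Big\{\langle t,y\rangle-\tfrac12\|t\|^2-\sum\mu_i\big(b_i+\tfrac12\|u_i\|^2\big)\Big\}.$$

Then $h$ is convex, $T=\nabla h$, and (8) is potential with $f(x,y)=h(y)-\langle x,\xi\rangle$.

Deleting pieces outside the support of an equilibrium at $y$ does not change $T(y)$ or $h(y)$.

**The common design.** Let $V_+$ and $V_-=-V_+$ be balls of radius $1/4$ in $X$ whose centres have norm $3/4$. They lie in $V$ at distance 1 from each other. We shall choose $P$ *sites*, half in each ball, an integer $k$, and a number $\gamma\in(0,1)$.

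Each site $c$ has a *chain* of vectors $e_{c,1},\dots,e_{c,k}\in\mathbb R^n$, with pieces $(c,\gamma e_{c,j})$. The first construction has one additional chain. The vectors of all chains form an orthonormal system of size $D$. These pieces generate a mapping $T_0$.

For a site $c$, let $T_c$ be obtained by adding one *terminal piece* $(c,0)$, with offset $b_*$ and with zero row and column in $S$. The hard families are (8) with $T=T_c$.

**Construction I (monotone families).** For $\varepsilon\le1/30000$, put

$$\theta=(30000\,\varepsilon)^{2/(m+4)},\quad\gamma=\theta/40,\quad k=\lfloor\gamma^{-2}\rfloor,\quad P=2\lceil\theta^{-m}\rceil,\quad D=2kP,\quad b_*=4\gamma^2.$$

Choose the sites at mutual distances at least $10\gamma=\theta/4$. This is possible because a maximal such set in $V_\pm$ has at least $\theta^{-m}$ points, by comparison of volumes. The piece $(c,\gamma e_{c,j})$ has offset $\gamma^2j/D$.

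The additional chain $e_{0,1},\dots,e_{0,kP}$ is called the *floor*. Its pieces are $(u,\gamma e_{0,j})$, where $u$ runs over all midpoints of pairs of sites. Their offsets are $b_*+\gamma^2j/D$.

For two pieces of the same chain, in positions $j$ and $j'$, the entry of $S$ is $\gamma^2\operatorname{sign}(j-j')$. All other entries vanish. In this construction we put $q=2$.

**Construction II (potential families).** Here $S=0$ and there is no floor. Let $m'=\min\{m,2\}$, let $k$ be large, and put

$$r=1/k,\qquad\gamma^2=r^3/12,\qquad b_*=2k\gamma^2=r^2/6,\qquad D=kP.$$

The piece $(c,\gamma e_{c,j})$ has offset $2\gamma^2(j-1)$. We choose $P\asymp r^{-m'}$ sites at mutual distances at least $r$, in such a way that

$$\#\{c:\ \tau\le\tfrac12\|\xi-c\|^2\le\tau+r^2/4\}\le q\quad\forall\xi\in X,\ \tau\in\mathbb R, \tag{9}$$

where $q=2$ for $m=1$ and $q=O(\log k)$ for $m\ge2$.

For $m=1$, (9) is automatic. For two sites on the same side of $\xi$, the values $\frac12|\xi-c|^2$ differ by at least $r^2/2$.

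For $m\ge2$, work in a two-dimensional subspace through the centres of $V_\pm$. It suffices to prove (9) for $\xi$ in that plane. Put $P/2\asymp r^{-2}$ squares of side $r$ in each ball, at mutual distances at least $r$, and choose one site uniformly and independently in each square. A fixed set of area $O(r^2)$ then contains $q$ or more sites with probability at most $O(1)^q/q!$.

The sites counted in (9) lie in a set of the form

$$\{u\in V:\ |\tfrac12\|u\|^2-\langle\xi,u\rangle-\tau'|\le r^2\}.$$

If $\|\xi\|\le r^{-2}$, this set is empty unless $|\tau'|=O(r^{-2})$. Rounding $\xi$ and $\tau'$ to a grid of mesh $r^2$ encloses it in one of $k^{O(1)}$ fixed annuli or discs of area $O(r^2)$. If $\|\xi\|>r^{-2}$, the set lies in a strip of width $r^2$, hence in one of $k^{O(1)}$ fixed rectangles of area $O(r^2)$. A union bound gives (9) with $q=O(\log k)$ for some choice of sites.

**Solvability of the hard families.** In both constructions, take

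$$y^*=(2c,\zeta^*),\qquad\zeta^*=-\frac{b_*}{\gamma}\sum_{j=1}^ke_{c,j},$$

and put all the weight on the terminal piece. Then $\xi'=c$, $S\mu=0$, and the terminal score is $-b_*$. No score is larger. For the chain of $c$ this follows from the choice of $\zeta^*$, for other sites from their separation, and for the floor from its offsets. Thus $T_c(y^*)=(c,0)$. We have $\|\zeta^*\|^2\le16$ in Construction I and $\|\zeta^*\|^2=1/3$ in Construction II. So $\|(c,y^*)\|^2\le21$, and Assumption 2 holds with $R=5$.

Conversely, let $d(x)\le\varepsilon$ for $T_c$. Then some convex combination of the pieces lies within $\varepsilon$ of $(x,0)$. Let $\nu$ be its total nonterminal weight. Pairing with the normalized sum of all $D$ chain vectors gives $\nu\gamma/\sqrt D\le\varepsilon$. Consequently

$$\|x-c\|\le\varepsilon+2\nu\le3\varepsilon\sqrt D/\gamma. \tag{10}$$

The same argument with zero defect shows that $\Omega=\{c\}$.

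We need the right side of (10) to be less than $1/2$. In Construction I this follows from $D\le8\gamma^{-2}\theta^{-m}$. In Construction II we have $\sqrt D/\gamma\asymp k^{(m'+4)/2}$, so it holds for a suitable $k\asymp\varepsilon^{-2/(m'+4)}$, which we now fix. It follows that **any given $x$ is $\varepsilon$-admissible for at most half of the mappings $T_c$.**

**What one query reveals.** Let $J$ be a set of chain vectors that meets each chain in an initial segment; call such a set *initial*. Let $T_J$ be generated by the nonterminal pieces whose vectors lie in $J$. The other nonterminal pieces are *hidden*. Put $\eta=\gamma/(3D)$, and call $y=(\xi,\zeta)$ *blind for $J$* if $|\langle e,\zeta\rangle|<\eta$ for every chain vector $e\notin J$. This is an open condition.

**Lemma 4.** In either construction, let $J$ be initial with $|J|<kP$, and let $y$ be blind for $J$. Then:

(i) there is an initial set $J'\supset J$ with $|J'|\le|J|+q$ such that $T_0=T_{J'}$ near $y$;

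(ii) $T_c=T_0$ near $y$ for every site $c$ whose chain is not contained in $J$.

In Construction II the same equalities hold for the potentials $h$.

**Proof:** Consider an equilibrium $\mu$ of $T_0$ at any point blind for $J$.

*Construction I.* Fix a chain, and let $\pi_j$ be its weight in positions at most $j$ minus its weight in positions greater than $j$. The sequence $\pi_j$ is nondecreasing and lies in $[-1,1]$. By (7), a piece $(u,\gamma e_j)$ of this chain has score

$$-\tfrac12\|\xi'-u\|^2+\gamma\langle e_j,\zeta\rangle-\gamma^2\pi_j-\gamma^2j/D, \tag{11}$$

with $b_*$ subtracted for the floor. Since $2\gamma\eta<\gamma^2/D$, the scores of hidden pieces with the same $u$ decrease strictly along the chain. So only the first hidden position of a chain can carry weight.

For a hidden piece, the last three terms of (11) have total absolute value at most $3\gamma^2$. The floor has a hidden position because $|J|<kP$. If a hidden piece of a site $c$ carries weight, comparison with the floor therefore gives

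$$\|\xi'-c\|^2\le\|\xi'-u\|^2+20\gamma^2\quad\text{for every midpoint }u. \tag{12}$$

Two different sites $c,c'$ cannot both satisfy (12), because for their midpoint $u$,

$$\tfrac12\|\xi'-c\|^2+\tfrac12\|\xi'-c'\|^2\ge\|\xi'-u\|^2+25\gamma^2.$$

The vector $\xi'$ depends continuously on the point, so a site that violates (12) at $y$ also violates it nearby. Form $J'$ by adding the next floor vector and the next vector, if any, of the site satisfying (12) at $y$. Near $y$, all equilibria use only vectors of $J'$. This proves (i).

A hidden piece of $c$ has score at least $-\frac12\|\xi'-c\|^2-3\gamma^2$, which exceeds the score of the terminal piece of $T_c$. Thus $\mu$ remains an equilibrium after that piece is added. This proves (ii).

*Construction II.* The score of $(c,\gamma e_{c,j})$ is

$$-\tfrac12\|\xi'-c\|^2+\gamma\langle e_{c,j},\zeta\rangle-\gamma^2\mu_{c,j}-2\gamma^2(j-1).$$

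Since $2\gamma\eta+\gamma^2<2\gamma^2$, the hidden scores again decrease strictly along each chain. For a hidden piece, the sum of the last three terms lies in $(-b_*,\gamma^2)$. This proves (ii) as before.

Let $s$ be the maximal score. As $S=0$, it depends continuously on the point. A hidden piece of $c$ can carry weight only if

$$-b_*\le s+\tfrac12\|\xi'-c\|^2\le\gamma^2.$$

We have $b_*+\gamma^2\le r^2/4$. By (9), at most $q$ sites satisfy this condition at $y$, and the others violate it in a neighbourhood of $y$. Adding the next vector, if any, of each of these sites proves (i). ♦

**Proof of Theorem 3:** We show that $N>kP/(12q)$. Suppose not. We may assume that the method respects its bounds $N$ and $\Gamma$ whatever answers it receives, by stopping it when necessary.

Run the method on (8) with $T=T_0$, and let $y_i=(\xi_i,\zeta_i)$ be the $Y$-components of its queries. Call the run *blind* if there are initial sets

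$$\emptyset=J_0\subset J_1\subset\dots\subset J_N,\qquad|J_i|\le qi,$$

such that $y_i$ is blind for $J_{i-1}$ and $T_0=T_{J_i}$ near $y_i$.

In a blind run, $J_N$ contains the whole chains of at most $P/12$ sites. For every other site $c$, Lemma 4(ii) shows that the run on $T_c$ is the same and has the same output. That output is admissible for at most $P/2$ sites. Hence the method succeeds for at most $7P/12$ of the mappings $T_c$.

For a deterministic method, take $n\ge D+N$ and choose the chain vectors during the run. Just before answering the $i$-th query, choose the vectors outside $J_{i-1}$ anew, orthogonal to $J_{i-1}$ and to $\zeta_1,\dots,\zeta_i$. Then obtain $J_i$ from Lemma 4(i). The new choice differs from the old one by an orthogonal transformation fixing $J_{i-1}$ and $\zeta_1,\dots,\zeta_{i-1}$. This transformation leaves each earlier $T_{J_l}$, and its potential, invariant. So the equalities $T_0=T_{J_l}$ near $y_l$ persist, and the earlier answers remain valid. The run is blind for the final system, a contradiction.

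For a randomized method, choose the orthonormal system uniformly at random, independently of the method's random seed. Fix any increasing sequence of nonempty index sets $J_1,\dots,J_N$, and consider the formal run in which the $i$-th query is answered according to $T_{J_i}$. In this run $\zeta_i$ depends only on the seed and the vectors of $J_{i-1}$. Given these, any other chain vector $e$ is uniform on the unit sphere of a subspace of dimension at least $n-D$. Therefore

$$\Pr\{|\langle e,\zeta_i\rangle|\ge\eta\}\le\frac{\Gamma^2}{(n-D)\eta^2}.$$

The number of sequences of index sets does not depend on $n$. So for large $n$, with probability greater than $11/12$, the $i$-th query is blind for $J_{i-1}$ for every $i$ in every formal run. On this event, induction with Lemma 4(i) shows that the actual run is blind. The success probability, averaged over the system and a uniformly chosen site, is then less than $7/12+1/12=2/3$. This is again a contradiction.

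It remains to evaluate $kP/(12q)$. In Construction I it is at least $\theta^{-m-2}=(30000\,\varepsilon)^{-\alpha_m}$. In Construction II it has order $k^{m'+1}/q$, that is, $\varepsilon^{-\beta_m}/q$. Since $\kappa=10/\varepsilon$, the theorem follows. ♦

For $m=1$ the balls $V_\pm$ lie on opposite sides of zero. The proof thus shows that these bounds apply even to determining the sign of the correction in the hard families.

## 6. PROBLEMS WITH A SLATER POINT

The sets $\Omega$ of Section 5 are degenerate, so it is natural to ask whether regularity removes the difficulty. Let the criterion be a given convex $M$-Lipschitz function $\phi$ on $X$.

**Assumption 3.** A point $x^0\in RV$ and a number $\rho\in(0,1]$ are known such that $A(x^0,\cdot)$ takes every value of norm at most $\rho LR$. The minimum of $\phi$ over $Q$ is attained at a point $\tilde x\in\Omega_R$ on the boundary of $Q$.

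The boundary requirement holds whenever $\tilde x$ is not an unconstrained minimizer of $\phi$. For a given $\kappa\ge2$ we now ask for an exactly admissible correction:

$$\hat x\in\Omega,\qquad\phi(\hat x)\le\min_Q\phi+MR/\kappa. \tag{13}$$

**Theorem 4.** Under Assumptions 1 and 3, for every $m\ge1$, a point satisfying (13) can be found with $O_{m,\rho}(\kappa^{\alpha_{m-1}}\log^2\kappa)$ queries. For potential families, $O_{m,\rho}(\kappa^{\beta_{m-1}}\log^3\kappa)$ queries suffice.

If $m\ge2$ and $\rho\le1/21$, the lower bounds of Theorem 3 hold for this task with $m-1$ in place of $m$ and with other absolute constants. They apply to the same classes of methods, already for a linear criterion.

**Proof:** For the upper bounds, normalize so that $L=1$, $R=1/2$ and $B(0)=0$. Witnesses are still allowed to have norm up to 1.

First, if $d(x)\le\sigma$ and $0<\sigma\le\rho/4$, then

$$x_t=(1-t)x+tx^0\in\Omega\quad\text{for }t=4\sigma/\rho. \tag{14}$$

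Indeed, take a value $v$ of $A(x,\cdot)$ with $\|v\|<2\sigma$. By Lemma 1, $\operatorname{cl}A(x_t,Y)$ contains the ball of radius $2\sigma$ about $(1-t)v$. Zero is interior to this ball, so Fact 1 gives (14). Letting $\sigma\to0$ shows that $d(x)=0$ implies $x\in Q$.

Since $\tilde x$ is a boundary point of $Q$, it follows from Lemma 1 that $(\tilde x,0)$ is not interior to the convex hull of the pairs $(x,A(x,y))$. Hence there is $(g,\nu)\ne0$ with

$$\langle g,x-\tilde x\rangle+\langle\nu,A(x,y)\rangle\le0\quad\forall x,y. \tag{15}$$

Taking $x=x^0$ gives $\rho\|\nu\|/2\le\|g\|$. We may therefore assume $\|g\|=1$ and $\|\nu\|\le2/\rho$.

Let $\tilde z=(\tilde x,\tilde y)$ be a zero of $A$ with norm at most $1/2$, and put $z_t=(\tilde x,\tilde y+t\nu)$ for $t\ge0$. By monotonicity and (15),

$$\langle C(z)-(B(\tilde z)+tg,0),\ z-z_t\rangle\ge0\quad\forall z.$$

Maximality of $C$ gives $C(z_t)=(B(\tilde z)+tg,0)$. Thus the points $z_t$, $0\le t\le\rho/4$, are witnesses, and their labels fill a segment of length $\rho/8$.

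At some point of this segment, one coordinate is an integer multiple of $\rho/(8\sqrt m)$. For $r\le1$, the points of $\frac32V$ with this property have an $r$-net $\mathcal N$ of size $O_{m,\rho}(r^{1-m})$. With this list, the search procedure never refuses a set containing $\tilde x$.

For a search of accuracy $\delta$, take $r=\delta^{2/(m+3)}$ and $\lambda=r^{-2}$. It makes $O_{m,\rho}(r^{1-m})$ trials. By Lemma 2 its cost is $O_{m,\rho}(\delta^{-\alpha_{m-1}})$ in general, and $O_{m,\rho}(\delta^{-2m/(m+3)}\log(1/\delta))$ for a potential family. For potential families with $m>3$, use the search from Theorem 1 instead.

Put $\sigma=\rho/(14\kappa)$. The proof of Theorem 2, with $\{\tilde x\}$ in place of $\Omega_1$, gives $x\in V$ with $d(x)\le\sigma$ and $\phi(x)\le\phi(\tilde x)+M\sigma$. Passing to the point (14) increases $\phi$ by at most $6M\sigma/\rho$. The total error is at most $M/(2\kappa)$, as required.

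For the lower bounds, take a mapping $T=T_c$ from Section 5 with $m-1$ parameters, and let $d$ be its defect. Note that $\|T\|\le2$. Let $\mathcal K=\{(\tau,y):\|y\|\le\tau\}$. Add a parameter $x_0$ and an unknown $\tau$, and define

$$\tilde A(x_0,x;\tau,y)=(0,T(y))+\Pi_{\mathcal K}(\tau,y)-(x_0,(x,0)),\qquad\tilde B=(\tau,\xi),\qquad\phi=x_0.$$

The projection $\Pi_{\mathcal K}$ is the 1-Lipschitz gradient of a convex function. So Assumption 1 holds with $L=3$, and the new family is potential if the old one is.

If $\tilde A=0$, then $(x_0,(x,0)-T(y))\in\mathcal K$, and therefore

$$0\le d(x)\le x_0. \tag{16}$$

Since $\Pi_{\mathcal K}(-5,y^*)=0$, the point $(0,c;-5,y^*)$ is a zero of $\tilde A$. Its norm is less than $R=7$. Thus the optimal value is zero, and it is attained at the boundary point $(0,c)$.

Next, let $\|(v_0,v)\|\le1$. Put $\tau=4+v_0$ and solve $y+T(y)=v$ by Fact 1. Then $\|y\|\le3\le\tau$, so $\tilde A(4,0;\tau,y)=(v_0,v)$. Hence Assumption 3 holds with $x^0=(4,0)$ and any $\rho\le1/21$.

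By (16), a point satisfying (13) yields a $(7/\kappa)$-admissible correction for $T$. One local query to the new family is simulated by one local query to the old one. Theorem 3 completes the proof. ♦
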